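# ON THE NUMBER OF PROJECTIONS NEEDED FOR STRICT CONIC FEASIBILITY IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask how many projections onto a closed convex set a deterministic method needs in order to find a point of that set in the interior of a known cone. For every family of cones closed under Cartesian products, we determine this number up to logarithmic factors in the condition number $\kappa$. It is governed by the sequential fat-shattering dimension of the bases of the polar cones, and affine sets are, up to such factors, as hard as arbitrary convex sets. For systems of linear matrix inequalities with blocks of order at most $n$, and for systems of $\ell_q$-norm constraints with $q\ge2$, we obtain the exact orders $\min\{\kappa,(n\kappa^2)^{1/3}\}$ and $\kappa^{2q/(3q-2)}$. Only projections are counted, not other computations.

2020 *Mathematics Subject Classification.* 47J25, 68Q32, 90C25, 90C60.

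*Key words and phrases.* Convex feasibility problem, finite convergence, oracle complexity, linear matrix inequality, Hilbert space.

## 1. INTRODUCTION

Let $C$ be a closed convex cone with nonempty interior in a real Hilbert space $H$, and let $D\subset H$ be closed and convex. We consider the problem

$$\text{find } u\in \operatorname{int}C\cap D. \tag{1.1}$$

Strict linear inequalities and linear matrix inequalities (LMIs) are the basic examples. In such problems the cone is known in advance, and the data enter through the metric projection $P_D$.

Rami, Helmke and Moore [16] obtained finite convergence of alternating projections by replacing $C$ with $e+C$, where $e\in\operatorname{int}C$. Building on the reflection method of Bauschke and Kruk [1], Matsushita and Xu [11] treated the iteration

$$x_k=P^{\lambda}_{e+C}P^{\mu}_D(x_{k-1})\qquad(k=1,2,\dots), \tag{1.2}$$

where $C$ is obtuse and $\lambda\in[1,2]$, $\mu\in(0,2)$ are relaxation parameters. Scale the problem so that the unit ball centered at $e$ lies in $C$, and assume that

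$$\operatorname{dist}(x_0,(e+C)\cap D)\le\kappa. \tag{1.3}$$

Then [11, Theorem 3.4] gives a bound of order $\kappa^2$ for the number of iterations.

Faster methods are known when $D$ is a subspace. Smoothing [13] gives a linear dependence on the condition number, and the corresponding rate for linear equations is optimal [12]. For the orthant, the matrix game algorithm of Karmarkar, O'Carroll and Sidford [6], applied to the matrix $P_D$ with $x_0=0$, gives $\kappa^{2/3}$ up to logarithms of $\kappa$ and the dimension. Kornowski and Shamir [8] proved a matching lower bound for games with general matrices. Rescaling methods [14] depend logarithmically on their condition measure, but they project onto transformed copies of $D$. These results suggest that the cost of (1.1) depends on the cone, but they do not say which property of the cone determines it.

Our aim is to identify this property. Several conic constraints together form a single constraint over the product cone. We therefore consider a family $\mathcal K$ of cones closed under products. Let $\operatorname{fat}_\eta(\mathcal K)$ be the largest sequential fat-shattering dimension, at scale $\eta$, of the bases of their polar cones, and put

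$$\Phi(\kappa)=1+\inf_{\eta>0}\{\kappa^2\eta^2+\operatorname{fat}_\eta(\mathcal K)\}. \tag{1.4}$$

We prove, for $\kappa\ge1$, that $O(\Phi(\kappa)\log^2 2\kappa)$ projections suffice for every closed convex $D$ satisfying (1.3). We also prove that every deterministic method needs $\Omega(\Phi(\kappa)/\log 2\kappa)$ projections in the worst case, even for affine $D$. The constants are absolute, and the cones need not be obtuse, symmetric or finite dimensional. For LMIs and $\ell_q$-norm cones we remove the logarithms, and find that every exponent between $2/3$ and $1$ occurs.

Section 2 fixes the model and the definitions. Section 3 presents a projection reflection method with cuts and bounds its number of iterations. Section 4 contains the lower bounds. The main theorem and the examples are in Section 5, and Section 6 concludes.

## 2. BASIC DEFINITIONS AND PRELIMINARIES

We write $t_+=\max\{t,0\}$, and $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

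A *marked cone* is a pair $(C,e)$, where $C\ne H$ is a closed convex cone containing the closed unit ball centered at $e$. Its positive polar cone and its *base* are

$$C^*=\{\theta:\langle\theta,x\rangle\ge0\text{ for all }x\in C\},\qquad B=\{\theta\in C^*:\langle\theta,e\rangle=1\}.$$

Since $\langle\theta,e\rangle\ge\|\theta\|$ on $C^*$, the base is a nonempty convex subset of the unit ball. Each $\theta\in B$ is positive on $\operatorname{int}C$ and at least $1$ on $e+C$. The product of marked cones is $(C\times C',(e,e'))$. Its base is the convex hull of $B\times\{0\}$ and $\{0\}\times B'$.

A *method* is given $C,e,x_0$ and $\kappa$. It evaluates $P_D$ at successive points and then outputs a point. Each of these points is an arbitrary function of the earlier answers. Let $N(C,e,\kappa)$ be the least $l$ such that, for every $x_0$, some method solves (1.1) with at most $l$ evaluations for all closed convex $D$ satisfying (1.3). Define $N_{\rm aff}(C,e,\kappa)$ in the same way with $D$ restricted to closed affine subspaces. Then $1\le N_{\rm aff}\le N$, where the first inequality follows by taking singletons for $D$.

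A *tree of height $m$* in $K\subset H$ is a family of points $\theta_\varepsilon\in K$ indexed by the *leaves* $\varepsilon\in\{-,+\}^m$. Its *nodes* are the words $\nu$ of length less than $m$. The following notion is due to Rakhlin, Sridharan and Tewari [15].

**Definition 2.1.** A tree is *$\eta$-separated* if each node $\nu$ has a unit vector $w_\nu$ such that
$$\langle w_\nu,\theta_\varepsilon-\theta_{\varepsilon'}\rangle\ge\eta$$
whenever $\varepsilon$ begins with $\nu+$ and $\varepsilon'$ begins with $\nu-$. The *sequential fat-shattering dimension* $\operatorname{fat}_\eta(K)$ is the largest height of such a tree in $K$, with $\operatorname{fat}_\eta(\emptyset)=-1$.

**Definition 2.2.** A *rule* chooses points $y_j\in H$ as functions of unit vectors $w_1,\dots,w_{j-1}$. Given $\gamma>0$, it has *length at most $m$* on $K$ if there are no unit vectors $w_1,\dots,w_{m+1}$ and $\theta\in K$ such that

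$$\langle w_j,\theta-y_j\rangle\ge\gamma \tag{2.1}$$

for all $j\le m+1$. The least such $m$ over all rules is denoted by $M_\gamma(K)$, with $M_\gamma(\emptyset)=-1$.

The next lemma is the classical perceptron argument.

**Lemma 2.3.** *If $K$ lies in the unit ball, then $\operatorname{fat}_{2\gamma}(K)\le M_\gamma(K)\le\gamma^{-2}$.*

*Proof.* Consider a node of a $2\gamma$-separated tree and any point $y_j$. For one of the choices $w_j=\pm w_\nu$, all points below one child satisfy (2.1). Descending in this way proves the first inequality. For the second, take $y_1=0$ and $y_{j+1}=y_j+\gamma w_j$. Then (2.1) gives $\|y_{j+1}-\theta\|^2\le\|y_j-\theta\|^2-\gamma^2$. □

In particular, $\operatorname{fat}_\eta(B)\le4/\eta^2$, and $\operatorname{fat}_\eta(B)=0$ for $\eta>2$. We shall also use Grünbaum's inequality in the following form.

**Proposition 2.4** ([10]). *For a log-concave probability density on a Euclidean space, every closed half-space containing the centroid has probability at least $\exp(-1)$.*

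## 3. FINITE CONVERGENCE OF A PROJECTION REFLECTION METHOD WITH CUTS

Let $(C,e)$ be a marked cone with base $B$. Fix $\gamma>0$ and a rule of length $M_\gamma(B)$. Start with $x=x_0$ and $j=1$. At iteration $k=1,2,\dots$, compute

$$a_k=P_D(x+\gamma^{-2}y_j),\qquad b_k=P_{e+C}(x-\gamma^{-2}y_j),\qquad h_k=a_k-b_k. \tag{3.1}$$

If $\operatorname{conv}\{a_1,\dots,a_k\}$ meets $\operatorname{int}C$, output a point of the intersection. This point solves (1.1), and the test needs no further access to $D$. Otherwise $h_k\neq0$, because $b_k\in\operatorname{int}C$, and we take one of two steps.

- *Cut.* If $\langle y_j,h_k\rangle+1\ge\gamma\|h_k\|$, pass $w_j=-h_k/\|h_k\|$ to the rule and increase $j$ by one.
- *Reflection.* Otherwise, replace $x$ by $x^+=a_k+b_k-x$.

The pair of projections in (3.1) is the one used in the projective splitting of Eckstein and Svaiter [5]. Here each iteration updates only one of the two variables, which allows an arbitrary rule for the dual variable.

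**Lemma 3.1.** *At a reflection step, $\|x^+-u\|^2\le\|x-u\|^2-\gamma^{-2}$ for all $u\in(e+C)\cap D$.*

*Proof.* We omit the indices. Adding the variational inequalities of the two projections gives
$$\langle x-a,u-a\rangle+\langle x-b,u-b\rangle\le\gamma^{-2}\langle y,h\rangle .$$
Twice the left side equals $\|x^+-u\|^2-\|x-u\|^2+\|h\|^2$. Since $\langle y,h\rangle<\gamma\|h\|-1$, we obtain
$$\|x^+-u\|^2-\|x-u\|^2\le-\|h\|^2+\frac{2\|h\|}{\gamma}-\frac2{\gamma^2}\le-\frac1{\gamma^2}. \qquad\square$$

**Theorem 3.2.** *If $D$ is closed and convex and (1.3) holds, then the method (3.1) solves (1.1) in at most*

$$1+\kappa^2\gamma^2+M_\gamma(B) \tag{3.2}$$

*iterations.*

*Proof.* Suppose that the method does not stop in the first $l$ iterations. By Lemma 3.1, at most $\kappa^2\gamma^2$ of them are reflections.

Separating $\operatorname{conv}\{a_1,\dots,a_l\}$ from the open cone $\operatorname{int}C$, we find $\theta\in B$ with $\langle\theta,a_k\rangle\le0$ for all $k\le l$. Since $\langle\theta,b_k\rangle\ge1$, we have $\langle\theta,h_k\rangle\le-1$. At every cut, therefore,
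$$\langle w_j,\theta-y_j\rangle\ge\frac{1+\langle y_j,h_k\rangle}{\|h_k\|}\ge\gamma .$$
Hence there are at most $M_\gamma(B)$ cuts, and $l\le\kappa^2\gamma^2+M_\gamma(B)$. □

It remains to estimate $M_\gamma(B)$. The next bound is a one-sided analogue of a theorem of Daskalakis and Golowich [4] on proper online regression. Its counting step uses Littlestone's algorithm [9] and the experts of [2]. Related questions for Lipschitz convex minimization in nondual norms are studied in [3].

**Proposition 3.3.** *The number $m=M_\gamma(B)$ satisfies*
$$m\le\frac{4\log_2(m+1)}{\gamma}\int_{\gamma/2}^\infty\operatorname{fat}_\eta(B)\,d\eta .$$

*Proof.* *Step 1.* We claim that if $M_\gamma(K)\ge k\ge0$, then $K$ contains a tree of height $k$ in which each node $\nu$ has a unit vector $w_\nu$ and a number $\tau_\nu$ such that:

- (a) every point $\theta$ below $\nu+$ satisfies $\langle w_\nu,\theta\rangle\ge\tau_\nu$;
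- (b) the average $y$ of the points below $\nu-$ satisfies $\langle w_\nu,y\rangle=\tau_\nu-\gamma$.

For $k=0$, take any point of $K$. For $k\ge1$, take such a tree of height $k-1$ in $K$ as the $-$ subtree, and let $y$ be its average. There is a unit vector $w$ for which
$$K'=\{\theta\in K:\langle w,\theta-y\rangle\ge\gamma\}$$
satisfies $M_\gamma(K')\ge k-1$. Otherwise, starting with $y$ and continuing optimally would be a rule of length at most $k-1$ on $K$. Take the $+$ subtree in $K'$, and assign $w$ and $\langle w,y\rangle+\gamma$ to the root. This proves the claim.

Now take $K=B$ and $k=m$, and let $\varepsilon$ be a uniformly random leaf. For $t\le m$ and $\nu=(\varepsilon_1,\dots,\varepsilon_{t-1})$, put
$$g_t=(\tau_\nu-\langle w_\nu,\theta_\varepsilon\rangle)_+ .$$
By (a), $g_t=0$ when $\varepsilon_t=+$. By (b), $\mathbb Eg_t\ge\gamma/2$. For $\eta>0$, let $X_\eta$ be the number of $t$ with $g_t\ge\eta$. Then

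$$\frac{\gamma m}2\le\int_0^\infty\mathbb EX_\eta\,d\eta,\qquad \mathbb EX_\eta\le\frac m2. \tag{3.3}$$

*Step 2.* Fix $\eta$. To each $I\subset\{1,\dots,m\}$ we attach a procedure that guesses $\varepsilon_t$ from $\nu=(\varepsilon_1,\dots,\varepsilon_{t-1})$. It keeps a set $K$, initially $B$, and at time $t$ forms
$$K_+=\{\theta\in K:\langle w_\nu,\theta\rangle\ge\tau_\nu\},\qquad K_-=\{\theta\in K:\langle w_\nu,\theta\rangle\le\tau_\nu-\eta\}.$$
Let $\sigma$ be the sign minimizing $\operatorname{fat}_\eta(K_\sigma)$, with $\sigma=-$ in a tie. If $t\in I$, the procedure guesses $\sigma$ and replaces $K$ by $K_\sigma$. If $t\notin I$, it guesses the other sign and keeps $K$. When $K\ne\emptyset$, we have $\operatorname{fat}_\eta(K_\sigma)<\operatorname{fat}_\eta(K)$, since separated trees of equal height in $K_+$ and $K_-$ can be joined at a new root.

Let $Z_I$ be a product of $m$ factors. The $t$-th factor is $1$ if the guess is $+$, is $2$ if the guess is $-$ and correct, and is $0$ otherwise. Each factor has conditional mean $1$, so $\mathbb EZ_I=1$.

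Given $\varepsilon$, construct $I$ recursively by including $t$ exactly when $\theta_\varepsilon\in K_\sigma$. Then $\theta_\varepsilon$ stays in $K$, and so $|I|\le\operatorname{fat}_\eta(B)$. Whenever $\theta_\varepsilon$ lies in $K_+$ or $K_-$, the guess is the corresponding sign. Thus the guess is $+$ whenever $\varepsilon_t=+$, and it is $-$ whenever $g_t\ge\eta$. Hence $Z_I\ge2^{X_\eta}$ for this $I$.

Summing over all sets $I$ of size at most $\operatorname{fat}_\eta(B)$ gives $\mathbb E2^{X_\eta}\le(m+1)^{\operatorname{fat}_\eta(B)}$. By Jensen's inequality,
$$\mathbb EX_\eta\le\operatorname{fat}_\eta(B)\log_2(m+1).$$
Use this in (3.3) for $\eta\ge\gamma/2$, and use $\mathbb EX_\eta\le m/2$ for smaller $\eta$. The assertion follows. □

## 4. LOWER BOUNDS FOR AFFINE SETS

A method may project any point, including points chosen to probe the directions of a separated tree. A hard instance must avoid these directions while preserving exact linear equations.

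**Definition 4.1.** The base $B$ is *$(T,\gamma)$-evasive* if the following can be done. As arbitrary vectors $v_1,\dots,v_T\in H$ arrive one at a time, we answer $v_j$ with a vector $s_j$ such that
$$0<\|s_j\|\le1,\qquad s_j\perp v_1,\dots,v_j,s_1,\dots,s_{j-1}.$$
At the end, some $\theta\in B$ must satisfy $\langle\theta,s_j\rangle=\gamma$ for all $j\le T$.

**Lemma 4.2.** *Let $0<\eta\le2$ and $T\ge1$. If $\operatorname{fat}_\eta(B)\ge8T\log_2(8/\eta)$, then $B$ is $(T,\eta/4)$-evasive.*

*Proof.* Take an $\eta$-separated tree $(\theta_\varepsilon)$ of height $m=\operatorname{fat}_\eta(B)$, and put $Q=\lceil32T/\eta\rceil$. Since $16T\le m\le4/\eta^2$, we have $Q\le64T/\eta\le16/\eta^3$. Hence $2mQ^2\le(8/\eta)^8$, and

$$2^m\ge(2mQ^2)^T. \tag{4.1}$$

We maintain a set $\Lambda$ of leaves, points $\theta'_\varepsilon\in B$ for $\varepsilon\in\Lambda$, and a finite-dimensional subspace $V$ such that $P_V\theta'_\varepsilon$ is independent of $\varepsilon\in\Lambda$. Initially $\Lambda$ contains all leaves, $\theta'_\varepsilon=\theta_\varepsilon$ and $V=\{0\}$. We use two operations.

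*Fixing a vector $v$.* If the values $\langle\theta'_\varepsilon,v\rangle$ are not all equal, divide the smallest interval containing them into $Q$ intervals of equal length $\Delta$. Keep the leaves belonging to a most populated interval $J$. One of the two extreme values is at distance at least $(Q-1)\Delta/2$ from $J$. Let $\bar\theta$ be a point of the old family attaining it.

Move each retained point towards $\bar\theta$ until its value equals the endpoint of $J$ nearer to that extreme value. The fraction of the segment traversed is at most $2/(Q+1)$, so the point moves by at most $4/Q$. It stays in $B$ by convexity, and its projection onto $V$ is unchanged.

The values are now equal, and we add $v$ to $V$. This operation divides $|\Lambda|$ by at most $Q$, and the common value lies between the old extreme values. It will be used $2T$ times, so throughout the construction

$$\|\theta'_\varepsilon-\theta_\varepsilon\|\le8T/Q\le\eta/4. \tag{4.2}$$

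*Splitting.* Suppose that $|\Lambda|\ge2$. Descend from the root, always choosing a child with at least as many leaves of $\Lambda$ as its sibling. In $m$ steps, $|\Lambda|-1\ge|\Lambda|/2$ leaves are left behind. Thus some node $\nu$ has at least $|\Lambda|/(2m)$ leaves of $\Lambda$ below each child.

Put $w=P_{V^\perp}w_\nu$. For such leaves $\varepsilon$ below $\nu+$ and $\varepsilon'$ below $\nu-$, (4.2) gives
$$\langle w,\theta'_\varepsilon-\theta'_{\varepsilon'}\rangle=\langle w_\nu,\theta'_\varepsilon-\theta'_{\varepsilon'}\rangle\ge\eta/2 .$$
Hence either $\langle w,\cdot\rangle\ge\eta/4$ on the whole first group, or $\langle -w,\cdot\rangle\ge\eta/4$ on the whole second group. Keep that group, replacing $w$ by $-w$ in the second case.

When $v_j$ arrives, we fix $v_j$, split, and fix the resulting vector $w$. Let $c\ge\eta/4$ be the common value of $\langle w,\theta'_\varepsilon\rangle$, and answer with $s_j=\eta w/(4c)$. This vector has the required norm and orthogonality.

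Each round divides $|\Lambda|$ by at most $2mQ^2$. By (4.1), $|\Lambda|\ge2$ before each of the $T$ splittings. Since $s_j$ belongs to $V$ after round $j$, any final point $\theta'_\varepsilon$ satisfies all the required equations. □

A Euclidean ball gives evasiveness without a logarithmic loss.

**Lemma 4.3.** *Let $S\subset H$ be a finite-dimensional subspace with $\dim S\ge2T+1$. If $P_SB$ contains a closed ball of $S$ of radius $r$, then $B$ is $(T,r/\sqrt T)$-evasive.*

*Proof.* Let $c$ be the center of the ball. Choose a unit vector $s_j\in S$ orthogonal to $c,v_1,\dots,v_j,s_1,\dots,s_{j-1}$. At the end, take $\theta\in B$ with $P_S\theta=c+(r/\sqrt T)\sum_js_j$. □

We now construct the hard set. Adaptively chosen chains of this kind go back to Nemirovsky [12]; see also [8]. The links of our chain are mutually orthogonal, so an exact projection reveals only one new link.

**Theorem 4.4.** *Suppose that the base of $(C,e)$ is $(T,\gamma)$-evasive and that $4T\le\kappa^2\gamma^2$. Let $H'$ be a Hilbert space of dimension at least $2T$, and let $(C',e')$ be a marked cone in $H'$ or the pair $(H',0)$. Then*
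$$N_{\rm aff}(C\times C',(e,e'),\kappa)\ge T-1 .$$

*Proof.* We may assume that $T\ge2$. Regard $H$ and $H'$ as subspaces of $H\times H'$, and take $x_0=(e,(1+\kappa)e')$. Consider a method with at most $T-2$ evaluations. Adding unused evaluations if necessary, let $z_1,\dots,z_{T-2}$ be the points it projects, and let $z_{T-1}$ be its output.

We choose $s_j\in H$ and $f_j\in H'$ as soon as $z_1,\dots,z_{j-1}$ are known. The vector $s_j$ comes from Definition 4.1, with $v_1=0$ and $v_j=P_H(z_{j-1}-x_0)$ for $j\ge2$. The vector $f_j$ has norm $\|s_j\|$ and is orthogonal to $f_i$ and $z_i-x_0$ for all $i<j$. With $s_{T+1}=f_{T+1}=0$, put
$$d_j=s_j-s_{j+1}+f_j+f_{j+1},\qquad c=x_0-s_1/\gamma,\qquad D=c+\operatorname{span}\{d_1,\dots,d_T\}.$$
The $d_j$ are nonzero and pairwise orthogonal, because $\langle d_j,d_{j+1}\rangle=\|f_{j+1}\|^2-\|s_{j+1}\|^2=0$.

For $j>i$, the vector $d_j$ is orthogonal to both $z_i-x_0$ and $s_1$. Therefore

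$$P_D(z_i)=c+\sum_{j\le i}\frac{\langle z_i-c,d_j\rangle}{\|d_j\|^2}\,d_j\qquad(i\le T-1). \tag{4.3}$$

The right side is available once $s_{i+1}$ and $f_{i+1}$ have been chosen. We return it as the answer to $z_i$, and all answers are then correct for the final set $D$.

The point
$$u=c+\frac1\gamma\sum_{j=1}^Td_j=x_0+\frac1\gamma(f_1+2f_2+\dots+2f_T)$$
lies in $D$, and $\|u-x_0\|\le2\sqrt T/\gamma\le\kappa$. Since $C'$ contains the ball of radius $\kappa$ centered at $\kappa e'$, we also have $u\in(e,e')+C\times C'$. Thus (1.3) holds.

Finally, let $\theta$ be given by Definition 4.1. Then $\langle\theta,c\rangle=0$, and $\langle\theta,d_j\rangle=0$ for $j<T$. If the output $z_{T-1}$ lies in $D$, then (4.3) gives $\langle\theta,z_{T-1}\rangle=0$, so it is not in $\operatorname{int}(C\times C')$. Hence the method fails. □

## 5. THE OPTIMAL NUMBER OF PROJECTIONS

Let $\mathcal K$ be a nonempty family of marked cones, in arbitrary real Hilbert spaces, that is closed under products. Write $N(\mathcal K,\kappa)$, $N_{\rm aff}(\mathcal K,\kappa)$ and $\operatorname{fat}_\eta(\mathcal K)$ for the suprema of the corresponding quantities over its members. The last supremum is attained, by Lemma 2.3.

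We may take a power of $C$ as $C'$ in Theorem 4.4. Thus, if some member has a $(T,\gamma)$-evasive base and $4T\le\kappa^2\gamma^2$, then

$$N_{\rm aff}(\mathcal K,\kappa)\ge\max\{1,T-1\}\ge(T+1)/3. \tag{5.1}$$

For $T=0$, (5.1) holds without any assumption.

**Lemma 5.1.** *If $t\ge\eta>0$, then $\operatorname{fat}_t(\mathcal K)\le(2\eta/t)\operatorname{fat}_\eta(\mathcal K)$.*

*Proof.* Let $(\theta_\varepsilon)$ be a $t$-separated tree of height $m$ in the base of a member $C$, and put $j=\lfloor t/\eta\rfloor\ge t/(2\eta)$. The points $j^{-1}(\theta_{\varepsilon^1},\dots,\theta_{\varepsilon^j})$ lie in the base of $C^j$. Indexed by the concatenated words $\varepsilon^1\cdots\varepsilon^j$, they form a tree of height $jm$. At a node inside the $i$-th word, use the original unit vector in the $i$-th factor. This shows that the tree is $(t/j)$-separated. Since $t/j\ge\eta$, we get $jm\le\operatorname{fat}_\eta(\mathcal K)$. □

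We can now prove the main result.

**Theorem 5.2.** *Let $\mathcal K$ be a nonempty family of marked cones closed under products. Let $\kappa\ge1$, put $L=\log_2(8\kappa)$, and define $\Phi$ by (1.4). Then the optimal numbers of projections for deterministic methods satisfy*
$$\frac{\Phi(\kappa)}{216\,L}\le N_{\rm aff}(\mathcal K,\kappa)\le N(\mathcal K,\kappa)\le17L^2\,\Phi(\kappa).$$

*Proof.* For the upper bound, choose $\eta$ with $\kappa^2\eta^2+\operatorname{fat}_\eta(\mathcal K)\le\Phi$. Increasing $\eta$ to $1/\kappa$ if it is smaller, we obtain
$$\eta\ge1/\kappa,\qquad \kappa^2\eta^2+\operatorname{fat}_\eta(\mathcal K)\le2\Phi .$$
Let $B$ be the base of a member, and put $\gamma=2\eta$. Lemma 2.3 gives $\log_2(M_\gamma(B)+1)\le2L$. Since $\operatorname{fat}_t(B)=0$ for $t>2$, Lemma 5.1 gives
$$\int_\eta^\infty\operatorname{fat}_t(B)\,dt\le2\eta L\operatorname{fat}_\eta(\mathcal K).$$
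By Proposition 3.3, $M_\gamma(B)\le8L^2\operatorname{fat}_\eta(\mathcal K)$. Hence (3.2) is at most $1+16L^2\Phi\le17L^2\Phi$.

For the lower bound, put $\Phi_0=\Phi-1$. Since $N_{\rm aff}\ge1$, we may assume that $\Phi_0\ge2$. Let $\eta=\sqrt{\Phi_0/2}/\kappa\ge1/\kappa$. By (1.4), some base $B$ satisfies $\operatorname{fat}_\eta(B)\ge\Phi_0/2\ge1$, and so $\eta\le2$.

Put $T=\lfloor\Phi_0/(48L)\rfloor$. Since $L\ge3$,
$$8T\log_2(8/\eta)\le8TL\le\operatorname{fat}_\eta(B),\qquad 4T\le\Phi_0/32=\kappa^2(\eta/4)^2 .$$
Lemma 4.2 and (5.1) give $N_{\rm aff}(\mathcal K,\kappa)\ge\Phi_0/(144L)\ge\Phi/(216L)$. □

For the standard cones, a softened form of the center of gravity method gives an explicit rule and removes the logarithms.

**Lemma 5.3.** *Let $H$ be a subspace of a finite-dimensional Euclidean space $E$. Let $U:E\to\mathbb R$ be even and convex, and let $\xi$ have density proportional to $\exp(-U)$. Suppose that*
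$$\mathbb E\langle w,\xi\rangle^2\le\gamma^2/16\quad(\|w\|=1),\qquad \mathbb E[U(\theta+\xi)-U(\xi)]\le A\quad(\theta\in B).$$
*Then $M_\gamma(B)\le8A$.*

*Proof.* It suffices to give a rule in $E$, since its points can be projected onto $H$. Normalize $U$ so that $\int\exp(-U)=1$. Let $y_j$ be the centroid of $\exp(-U-\ell_1-\dots-\ell_{j-1})$, where
$$\ell_j(z)=\bigl(1-\langle w_j,z-y_j\rangle/\gamma\bigr)_+ .$$
Put $Z_m=\int\exp(-U-\ell_1-\dots-\ell_m)$. All these integrands are log-concave, and $\ell_j\ge1$ on a half-space containing $y_j$. Proposition 2.4 gives
$$Z_m\le\bigl(1-\exp(-1)+\exp(-2)\bigr)^m\le\exp(-m/4).$$

If $\theta\in B$ satisfies (2.1) for $j\le m$, then $\mathbb E\ell_j(\theta+\xi)\le\mathbb E(-\langle w_j,\xi\rangle)_+/\gamma\le1/8$ by symmetry. Jensen's inequality gives
$$Z_m=\mathbb E\exp\Bigl(U(\xi)-U(\theta+\xi)-\sum_{j\le m}\ell_j(\theta+\xi)\Bigr)\ge\exp(-A-m/8).$$
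Hence $m\le8A$. □

Let $\mathcal S_n$ consist of all finite products of positive semidefinite cones of order at most $n$, with the trace inner product and marked by the identity. Thus $\mathcal S_1$ consists of the orthants. For $2\le q\le\infty$, let $\mathcal L_q$ consist of all finite products of cones $\{(t,x)\in\mathbb R\times\mathbb R^m:t\ge\|x\|_q\}$, with $m$ arbitrary and each factor marked by $(\sqrt2,0)$. All these cones are obtuse, so (1.2) applies to them.

**Theorem 5.4.** *For $\kappa\ge1$, $n\ge1$ and $2\le q\le\infty$,*
$$N_{\rm aff}(\mathcal S_n,\kappa)\asymp N(\mathcal S_n,\kappa)\asymp\min\{\kappa,(n\kappa^2)^{1/3}\},$$
$$N_{\rm aff}(\mathcal L_q,\kappa)\asymp N(\mathcal L_q,\kappa)\asymp\kappa^{2q/(3q-2)},$$
*where the last exponent is $2/3$ for $q=\infty$.*

*Proof.* By Lemma 4.3, the lower bound (5.1) holds whenever some base has a projection containing a ball of dimension at least $2T+1$ and radius $r\ge2T/\kappa$.

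*Upper bound for $\mathcal S_n$.* Lemma 2.3 and (3.2), with $\gamma=\kappa^{-1/2}$, give $N\le1+2\kappa$.

For the other bound, let $Y\in\mathbb R^{n\times n}$ have density proportional to $\exp(-\|Y\|_*)$, where $\|\cdot\|_*$ is the nuclear norm. By homogeneity, $\mathbb E\|Y\|_*=n^2$. The unordered singular values have density $\rho$ proportional to $\prod_{i<j}|\sigma_i^2-\sigma_j^2|\exp(-\sum_i\sigma_i)$. Following an idea of [7], we integrate $\sum_i\partial_i(\sigma_i^2\rho)$ over $\mathbb R_+^n$ and obtain
$$\mathbb E\sum_i\sigma_i^2=\mathbb E\Bigl[2\sum_i\sigma_i+2\sum_{i<j}\frac{\sigma_i^3-\sigma_j^3}{\sigma_i^2-\sigma_j^2}\Bigr]\le2n\,\mathbb E\sum_i\sigma_i=2n^3 .$$
The law of $Y$ is invariant under signed permutations of rows and of columns. Its covariance is therefore a multiple of the identity, and this multiple is at most $2n$.

Embed each block in $\mathbb R^{n\times n}$, and take $U=(6\sqrt n/\gamma)\sum_i\|Y_i\|_*$. The variance in each direction is at most $\gamma^2/18$. The nuclear norms of the blocks of any $\theta\in B$ sum to $1$, so Lemma 5.3 applies with $A=6\sqrt n/\gamma$. With $\gamma=(\sqrt n/\kappa^2)^{1/3}$, (3.2) gives $N\le1+49(n\kappa^2)^{1/3}$.

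*Lower bound for $\mathcal S_n$.* Put $T=\lfloor\frac15\min\{\kappa,(n\kappa^2)^{1/3}\}\rfloor$. We may assume that $T\ge1$.

If $n\ge2$, take $k=\lceil(2T+1)/(n-1)\rceil$ blocks of order $n$. Let $S_i$ consist of the matrices supported on the off-diagonal entries of the first row and column of block $i$. The matrices $\frac12(1,z)(1,z)^{\mathsf T}$ with $\|z\|=1$, placed in block $i$, belong to $B$. They project onto the sphere of radius $1/\sqrt2$ in $S_i$. By convexity, the projection of $B$ onto $S=\bigoplus_iS_i$ contains the ball of radius $r=1/\sqrt{2k}$.

If $n=1$, take $k=2T+1$ and $S=\{(z,-z):z\in\mathbb R^k\}\subset\mathbb R^{2k}$. This gives the same radius.

In both cases $\dim S\ge2T+1$ and $k\le1+6T/n$. Hence $8kT^2\le8T^2+48T^3/n\le\kappa^2$, which is the condition $r\ge2T/\kappa$.

*Upper bound for $\mathcal L_q$.* Let $p\in[1,2]$ be conjugate to $q$, so that $2q/(3q-2)=2p/(p+2)$. The base of one factor is $\{(1,y)/\sqrt2:\|y\|_p\le1\}$. Hence $\|\theta\|_p\le\sqrt2$ on the base of any product.

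Take $U(y)=(6/\gamma)^p\|y\|_p^p$. The coordinates of $\xi$ are independent, with variance $(\gamma/6)^2\,\Gamma(3/p)/\Gamma(1/p)\le\gamma^2/18$. Symmetry and the inequality $|a+b|^p+|a-b|^p\le2|a|^p+2|b|^p$ give
$$\mathbb E[U(\theta+\xi)-U(\xi)]\le U(\theta)\le72\gamma^{-p}.$$
Lemma 5.3 and (3.2), with $\gamma=\kappa^{-2/(p+2)}$, give $N\le1+577\kappa^{2p/(p+2)}$.

*Lower bound for $\mathcal L_q$.* Put $T=\lfloor(\kappa/5)^{2p/(p+2)}\rfloor$, and again assume that $T\ge1$. Take one factor with $m=2T+1$. The projection of its base onto $\{0\}\times\mathbb R^m$ contains the ball of radius
$$r=\frac{m^{1/2-1/p}}{\sqrt2}\ge\frac{T^{1/2-1/p}}{\sqrt6}\ge\frac{2T}\kappa. \qquad\square$$

## 6. CONCLUSION

For every family of cones closed under products, formula (1.4) gives the optimal deterministic number of projections for (1.1), up to logarithmic factors in $\kappa$. Passing from affine sets to arbitrary closed convex sets therefore costs at most a factor $O(\log^3 2\kappa)$. For LMIs and $\ell_q$-norm cones with $q\ge2$, the optimal order is determined up to absolute constants.

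For a single cone, Theorem 3.2 and Proposition 3.3 still give an upper bound. Lemma 4.2 and Theorem 4.4 give a lower bound once free variables are adjoined. We have not shown that these bounds match without closure under products. The lower bounds do not cover randomized methods, and we have not estimated the arithmetic cost of the rule or of the stopping test.
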